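\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sw}{\eta_{\mathrm{sw}}}

\begin{document}

\title{\bf How Much Commitment Does a Nash-Type Fictitious Game Recover?
Sharp Bounds for Mean-Variance Portfolio Selection with Independent Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} The fictitious game of Ni, Si and Zhang ties a time-consistent
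decision maker to an auxiliary precommitted player by a quadratic punishment. This
paper asks what fraction of the gap between the time-consistent cost and the
precommitted cost the game recovers. The question is answered for multi-period
mean-variance portfolio selection with independent nondegenerate returns and
deterministic nonnegative definite punishment matrices. The game has a unique
equilibrium for every such punishment. The recovered fraction always lies between
$-1/8$ and $3/4$, and both constants are sharp. The worst case, over all markets and
horizons, of the best attainable fraction equals the value $\eta_*$ of an explicit
three-dimensional deterministic control problem, and $0.397<\eta_*<0.418$. A rule that
switches once, from no punishment to infinite punishment, has the sharp guarantee
$(827-73\sqrt{73})/512=0.39704\ldots$. In contrast, in a stationary market whose Sharpe
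ratio exceeds an explicit threshold, a time-invariant punishment in a fixed positive
definite direction recovers at most an exponentially small fraction as the horizon
grows, however its intensity is tuned.

\section{Introduction}

A variance cannot be computed by iterating conditional expectations. For this reason a
dynamic mean-variance investor does not want to continue, at later dates, the plan that
was optimal at the start. She can bind herself to that plan, or she can adopt a policy
from which none of her later selves wishes to deviate. Judged from the initial date,
the second choice is expensive. In a stationary market its gain over riskless
investment is linear in the horizon, whereas the gain of the first choice is
exponential. A mechanism that mediates between the two should therefore be judged, in
part, by how much of this difference it wins back.

\subsection{Existing approaches to the time inconsistency}

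\subsubsection{Precommitment and consistent planning}

The two choices go back to Strotz \cite{Strotz}. Li and Ng \cite{LiNg} found the
precommitted multi-period mean-variance policy. Time-consistent policies are studied in
\cite{BC,BM}, and their open-loop versions in \cite{HJZ,NZK}. Vigna \cite{Vigna}
compares the performance of the standard approaches.

\subsubsection{The planner-doer game of Cui, Li and Shi}

Building on the self-control model of Thaler and Shefrin \cite{TS}, Cui, Li and Shi
\cite{CLS} let a planner announce a policy and punish the later selves for departing
from it. The planner moves first. Shi, Li and Cui \cite{SLC} treat the continuous-time
mean-variance problem and obtain the precommitted and the time-consistent strategies as
special cases. Thus the leader-follower mechanism can close the whole gap.

\subsubsection{The fictitious game of Ni, Si and Zhang}

Ni, Si and Zhang \cite{NSZ} replace this hierarchy by a Nash game. A fictitious player,
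who precommits, controls a copy of the system. The real player is time-consistent. Both
pay for the difference between their controls, and the equilibrium policy of the real
player is called the open-loop self-coordination control. For the mean-variance
problem, \cite[Section 3]{NSZ} addresses existence for special punishment directions,
and unique existence for generic punishment intensities. Performance is examined there
numerically, with a time-invariant punishment. We know of no earlier bound on the
performance of this control, and of no result on how to choose the punishment.

\subsection{The recovery ratio}

Let $N\ge2$ and $\T=\{0,\dots,N-1\}$. The riskless returns $s_k>0$ are deterministic.
The vectors $\Theta_k$ of excess returns are independent and square integrable. We
assume throughout that they are nondegenerate in the following sense:
\begin{equation}
\Sigma_k:=\Cov(\Theta_k)\succ0,\qquad \E\Theta_k\neq0,\qquad k\in\T. \tag{H}
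\end{equation}
A control $v=(v_k)_{k\in\T}$ consists of square integrable vectors, with $v_k$
measurable for $\mathbb F_k=\sigma(\Theta_0,\dots,\Theta_{k-1})$. Its wealth and its
cost at date $k$ are
\[
X^v_{k+1}=s_kX^v_k+\Theta_k^Tv_k,\quad X^v_0=z\in\mathbb R,\qquad
J_k(v)=\Var_k(X^v_N)-\lambda\E_kX^v_N .
\]
Here $\lambda>0$, and $\E_k$, $\Var_k$ are conditional on $\mathbb F_k$. Fix
deterministic symmetric matrices $\Psi_k\succeq0$, which are written $\mu_k\Phi_k$ in
\cite[Section 3]{NSZ}. The fictitious game is the following problem.

\medskip
\textbf{Problem (MV)$_g$.} \emph{Find controls $(u,v)$ such that
\begin{itemize}
\item[a)] $u$ minimizes $J_0(u')+\sum_k\E[(u'_k-v_k)^T\Psi_k(u'_k-v_k)]$ over all
controls $u'$;
\item[b)] for each $k\in\T$, $v$ minimizes $J_k(v')+(u_k-v'_k)^T\Psi_k(u_k-v'_k)$
almost surely over the controls $v'$ that differ from $v$ only at date $k$.
\end{itemize}}

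For $\Psi=0$, $u$ is the precommitted optimal control $v^{pr}$ and $v$ is the open-loop
time-consistent control $v^{tc}$.

\begin{definition}
The \emph{recovery ratio} of a self-coordination control $v$ is
\[
\eta=\frac{J_0(v^{tc})-J_0(v)}{J_0(v^{tc})-J_0(v^{pr})}.
\]
\end{definition}

The punishment is only a device for generating $v$. As in the comparisons of
\cite[Section 4]{NSZ}, it is not counted in $J_0(v)$. We ask which values $\eta$ can
take, and which value a designer can secure in every market.

\subsection{Contents and findings}

Section \ref{sec:main} solves Problem (MV)$_g$ under (H) for all $\Psi_k\succeq0$, with
no exceptional intensities. It then states the sharp bounds $-1/8\le\eta\le3/4$. So at
least a quarter of the gap always remains, and a badly placed punishment is worse than
none.

Section \ref{sec:design} is about design. Its main theorem identifies
$\inf_{\text{markets}}\sup_{\text{punishments}}\eta$ with the value $\eta_*$ of a
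deterministic control problem that has no parameters. We have no closed form for
$\eta_*$, but we prove $0.397<\eta_*<0.418$. An explicit one-switch rule comes close to
this guarantee, while time-invariant punishments can fall exponentially short of it.

Section \ref{sec:ex} gives two examples. One of them shows that a numerical finding of
\cite{NSZ} needs correction. Section \ref{sec:proofs} contains the proofs, which use no
result of \cite{NSZ}.

\medskip
\textbf{Notation.} Empty products equal $1$. We put
\begin{gather*}
m_k=\Sigma_k^{-1/2}\E\Theta_k,\qquad w_k=\Sigma_k^{-1/2}(\Theta_k-\E\Theta_k),\qquad
\theta_k=|m_k|^2,\qquad \sigma_k=\frac{\theta_k}{1+\theta_k},\\
d_k=\prod_{j=k}^{N-1}s_j,\qquad \pi_k=\prod_{j=k}^{N-1}(1+\theta_j),\qquad
G=\pi_0-1-\sum_{k\in\T}\theta_k=\sum_{k\in\T}\theta_k(\pi_{k+1}-1)>0 .
\end{gather*}
Thus $\theta_k$ is the squared Sharpe ratio of period $k$. For random variables,
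$Y\simeq Y'$ means that $Y-Y'$ is deterministic.

\section{Main results}\label{sec:main}

Normalize the punishment by
\[
M_k=d_{k+1}^{-2}\,\Sigma_k^{-1/2}\Psi_k\Sigma_k^{-1/2},\qquad R_k=M_k(I+M_k)^{-1}.
\]
Starting from $\rho_N=1$ and $p_N=q_N=0$, define backward in time
\begin{gather}
B_k=\rho_{k+1}R_k(I+\rho_{k+1}R_k)^{-1},\qquad
\beta_k=\frac{m_k^TB_km_k}{\theta_k},\qquad
\gamma_k=\frac{|B_km_k|^2}{\theta_k},\nonumber\\
A_k=1+\theta_k(1-\beta_k),\qquad Q_k=1+\theta_k(1-2\beta_k+\gamma_k),\nonumber\\
\rho_k=A_k\rho_{k+1}-\theta_k\beta_k,\qquad
p_k=A_kp_{k+1}+\theta_k\beta_k,\qquad
q_k=Q_kq_{k+1}+\theta_k\gamma_k .\label{rec}
\end{gather}
The recursion never breaks down. Indeed, if $\rho_{k+1}\ge1$, then
\begin{equation}\label{cap}
0\preceq B_k\preceq\frac{\rho_{k+1}}{1+\rho_{k+1}}I,\qquad
\rho_k-\rho_{k+1}=\theta_k\big[\rho_{k+1}-(1+\rho_{k+1})\beta_k\big]\ge0 .
\end{equation}

\begin{theorem}\label{th:exist}
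Under (H), Problem (MV)$_g$ has exactly one solution for any $\Psi_k\succeq0$,
$k\in\T$. It is $u_k=\frac{\lambda}{2d_{k+1}}\Sigma_k^{-1/2}\bar u_k$,
$v_k=\frac{\lambda}{2d_{k+1}}\Sigma_k^{-1/2}\bar v_k$, where
\begin{equation}\label{uv}
\bar u_k=(\rho_{k+1}+p_{k+1})\zeta_k,\qquad \bar v_k=m_k+\delta_k+p_{k+1}\zeta_k,
\end{equation}
and
\begin{equation}\label{Z}
\delta_k=(Z_k-\rho_{k+1}^{-1})B_km_k,\qquad \zeta_k=Z_km_k-\delta_k,\qquad
Z_{k+1}=Z_k-w_k^T\zeta_k,\qquad Z_0=1 .
\end{equation}
\end{theorem}

\begin{remark}
Finite punishments correspond to $0\preceq R_k\prec I$. The formulas above are
continuous on the compact set $0\preceq R_k\preceq I$, $k\in\T$, whose points we call
\emph{schedules}. The control of any schedule is therefore an $L^2$ limit of
self-coordination controls. The maximum of $\eta$ over schedules equals its supremum
over finite punishments. Date $k$ is \emph{free} if $R_k=0$, and \emph{locked} if
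$R_k=I$. Locking is the limit of infinite punishment, and it forces $u_k=v_k$.
\end{remark}

Put $g_k=2p_k-q_k$ and $r_k=1-\rho_{k+1}^{-1}\in[0,1)$.

\begin{proposition}\label{pr:formula}
Under (H), $J_0(v^{tc})-J_0(v^{pr})=\lambda^2G/4$, and every schedule satisfies
\begin{equation}\label{eta}
\eta=\frac1G\sum_{k\in\T}\theta_k\Gamma_k,\qquad
\Gamma_k=g_{k+1}-2r_k\beta_k(p_{k+1}-q_{k+1})-r_k^2\gamma_k(1+q_{k+1}).
\end{equation}
\end{proposition}

\begin{theorem}\label{th:bounds}
Under (H), the control $v$ of every schedule satisfies
\[
-\frac18\le\eta\le\frac34,\qquad\qquad
\E X_N^{v^{tc}}\le\E X^v_N\le\frac12\Big(\E X_N^{v^{tc}}+\E X_N^{v^{pr}}\Big).
\]
Each of the four bounds is attained by a schedule in a market with $N=2$. Hence none of
them can be improved for finite punishments.
\end{theorem}

The upper bounds separate the Nash mechanism from the leader-follower mechanism of
\cite{CLS,SLC}. In the Nash game, precommitment cannot be approached in any market
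satisfying (H), whatever the punishment matrices are.

\section{Design of the punishment}\label{sec:design}

A schedule is \emph{scalar} if every $R_k$ is a multiple of $I$. For finite punishments
this says that $\Psi_k$ is a multiple of $\Sigma_k$. A scalar schedule has
$\gamma_k=\beta_k^2$. Through $R_k=\beta_k[\rho_{k+1}(1-\beta_k)]^{-1}I$, scalar
schedules correspond exactly to the sequences with
\begin{equation}\label{feas}
0\le\beta_k\le\rho_{k+1}/(1+\rho_{k+1}),\qquad k\in\T .
\end{equation}
In particular, every sequence in $[0,1/2]$ is allowed.

Consider the deterministic system
\begin{equation}\label{ode}
\dot c=-bc,\qquad \dot e=-(2b-b^2)e,\qquad \dot f=2bc-b^2e-f,\qquad
(c,e,f)(0)=(1,1,0),
\end{equation}
and define
\[
\eta_*=\sup\big\{f(t):\ t\ge0,\ b:[0,t]\to[0,\tfrac12]\text{ measurable}\big\}.
\]
Let $\varphi(x)=2x^2-x^3-x^4$. Its maximum on $[0,1]$ is attained at the positive root
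$\bar x=(\sqrt{73}-3)/8$ of $4x^2+3x=4$, and equals
\[
\sw=\varphi(\bar x)=\bar x^2-\frac{\bar x^3}4=\frac{827-73\sqrt{73}}{512}
=0.39704\ldots
\]

\begin{theorem}\label{th:minimax}
The following statements hold for markets satisfying (H).
\begin{itemize}
\item[i)] The maximum of $\eta$ over all schedules is attained by a scalar schedule.
\item[ii)] In every market some scalar schedule has $\eta\ge\eta_*$.
\item[iii)] If $\theta_k=\theta$ for all $k$, then every schedule has
$\eta\le\exp(\theta)(\eta_*+\theta)(\pi_0-1)/G$. This bound tends to $\eta_*$ when
$\theta\to0$ and $N\theta\to\infty$.
\item[iv)] $\sw<\eta_*<0.418$.
\end{itemize}
Consequently, with the infimum taken over all $N\ge2$ and all markets satisfying (H),
\[
\inf_{\rm markets}\ \sup_{\Psi_0,\dots,\Psi_{N-1}\succeq0}\ \eta=\eta_* .
\]
\end{theorem}

The schedule in ii) is built from the reachable set of (\ref{ode}). A much simpler one
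has almost the same guarantee. Call a schedule \emph{one-switch} if, for some $j$, the
dates $k<j$ are free and the dates $k\ge j$ are locked.

\begin{theorem}\label{th:switch}
Assume (H). Lock date $k$ if
\begin{equation}\label{rule}
\prod_{i=k+1}^{N-1}\Big(1+\frac{\theta_i}2\Big)
<1+\frac34\prod_{i=k+1}^{N-1}\Big(1+\frac{\theta_i}4\Big),
\end{equation}
and leave it free otherwise. This is a one-switch schedule, and $\eta\ge\sw$. No
constant larger than $\sw$ can be guaranteed in all markets by one-switch schedules.
\end{theorem}

\begin{remark}
Theorem \ref{th:switch} parallels the odds theorem of Bruss \cite{Bruss00} and its
sharp lower bound \cite{Bruss03}; see also \cite{MA}. The squared Sharpe ratios play
the role of the odds. The backward threshold, and the idea that many small periods form
the worst case, come from that literature. The objective here is different, and those
theorems are not used in the proof.
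\end{remark}

The last result concerns punishments of the kind used in the simulations of \cite{NSZ}.

\begin{theorem}\label{th:const}
Assume (H). Let $s_k=s\ge1$, $\E\Theta_k$ and $\Sigma_k$ be independent of $k$ and $N$,
and write $\theta_k=\theta$. Fix $\Phi\succ0$ and take $\Psi_k=\mu\Phi$ for all $k$.
\begin{itemize}
\item[i)] If $1+\theta>s^2$, there are $K_1,K_2>0$ such that $\eta\le K_1\exp(-K_2N)$
for all $N\ge2$ and all $\mu\ge0$.
\item[ii)] If $1+\theta<s^2$, then $\liminf_{N\to\infty}\eta>0$ for each fixed $\mu>0$.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Two examples}

\begin{example}\label{ex:two}
Let $N=2$, so that $G=\theta_0\theta_1$. For a scalar schedule, (\ref{eta}) reads
\[
\eta=2\beta_1(1-\epsilon)-\beta_1^2(1-\epsilon)^2-\frac{\epsilon^2}{\theta_1},\qquad
\epsilon=\beta_0(1-\rho_1^{-1}),\qquad \rho_1=1+\theta_1(1-2\beta_1).
\]
If only date $1$ is locked, then $\beta_1=1/2$, $\epsilon=0$ and $\eta=3/4$. If only
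date $0$ is locked, then $\beta_1=0$, $\epsilon=\theta_1/(2+\theta_1)$ and
$\eta=-\theta_1/(2+\theta_1)^2$. This equals $-1/8$ for $\theta_1=2$.
\end{example}

\begin{example}\label{ex:nsz}
Take the market of \cite[Example 4.2]{NSZ}: $N=4$, $z=10$, $\lambda=1$, $s_k=1.04$,
\[
\E\Theta_k=\begin{pmatrix}0.122\\0.206\\0.188\end{pmatrix},\qquad
\Sigma_k=\begin{pmatrix}0.0146&0.0187&0.0145\\0.0187&0.0854&0.0104\\
0.0145&0.0104&0.0289\end{pmatrix}.
\]
Then $\theta_k\approx1.46195$, $G\approx29.890$ and $J_0(v^{pr})\approx-20.633$. For
the one-switch schedules, (\ref{eta}) gives the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
locked dates&none&$3$&$2,3$&$1,2,3$&all\\\hline
$\eta$&$0$&$0.511$&$0.583$&$0.541$&$0.541$\\\hline
$J_0(v)$&$-13.161$&$-16.977$&$-17.519$&$-17.200$&$-17.200$\\\hline
\end{tabular}
\end{center}
Rule (\ref{rule}) locks dates $2$ and $3$. By Theorem \ref{th:bounds}, no punishment
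gives a cost below $-18.77$.
\end{example}

\subsection{Findings}

\begin{itemize}
\item[1)] More punishment need not be better. In (\ref{uv}) and (\ref{Z}), the term
$\delta_k$ moves the real player away from $v^{tc}$, but it is also subtracted from the
exposure $\zeta_k$ of the fictitious player. Early punishment therefore damps the
process $Z$ that later punishment is meant to transmit.

\item[2)] Example \ref{ex:nsz} disagrees with Table 2 of the arXiv version of
\cite{NSZ}, where $\Psi_k=\mu I$. That table reports the minima $-22.1273$, $-27.0525$
and $-34.3649$ of $\E J_k(v)$ for $k=1,2,3$. Theorem \ref{th:bounds} gives
$\E J_k(v)\ge-\E X_N^v\ge-22.096$ for every punishment. Since
$\E J_3(v^{pr})\approx-24.11$, self-coordination cannot outperform precommitment at the
last date in this market. On the other hand, the table gives $-14.8722$ as the least
value of $J_0$, whereas $J_0\to-17.200$ as $\mu\to\infty$.

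A likely cause is a transposition. The recursion for $\overline T_k$ in
\cite[Theorem 3.1]{NSZ} contains, in the notation used there,
$A_k^T\overline T_{k+1}^{\,T}B_k^s$. Substitution in the adjoint equation produces
$A_k^T\overline T_{k+1}B_k^s$, and $\overline T_{k+1}$ is in general not symmetric.
\end{itemize}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:exist}}

For any controls $u,v$, define $\bar u,\bar v$ by the scaling in the theorem, and put
\[
x_k=\sum_{j<k}(m_j+w_j)^T\bar v_j,\qquad \hat x_k=\sum_{j<k}(m_j+w_j)^T\bar u_j .
\]
Then $X_N^v=d_0z+\frac\lambda2x_N$ and
$J_k(v)=\frac{\lambda^2}4(\Var_kx_N-2\E_kx_N)-\lambda d_0z$, and likewise for $u$. The
punishment at date $k$ is
$\frac{\lambda^2}4(\bar u_k-\bar v_k)^TM_k(\bar u_k-\bar v_k)$. Also $\E_kw_k=0$ and
$\E_kw_kw_k^T=I$.

Each minimization in Problem (MV)$_g$ is convex and quadratic, so it is equivalent to
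its first-order condition. With
\begin{equation}\label{defs}
Z_k=1+\E\hat x_N-\E_k\hat x_N,\qquad \delta_k=M_k(\bar u_k-\bar v_k),\qquad
\zeta_k=Z_km_k-\delta_k,
\end{equation}
these conditions are
\begin{equation}\label{foc}
\E_k[w_k\hat x_N]=\zeta_k,\qquad \E_k[w_kx_N]=m_k+\delta_k,\qquad k\in\T .
\end{equation}

\emph{Uniqueness.} Let (\ref{defs}) and (\ref{foc}) hold. We prove by backward
induction that
\begin{equation}\label{ind}
\hat x_k\simeq-(\rho_k+p_k)Z_k,\qquad \E_kx_N\simeq x_k+p_kZ_k .
\end{equation}
This is clear for $k=N$. Assume it for $k+1$, and write $\rho=\rho_{k+1}$, $p=p_{k+1}$.
Since $Z$ is a martingale, $Z_{k+1}-Z_k=-w_k^T\bar u_k/(\rho+p)$. The first equation of
(\ref{foc}) becomes $\bar u_k=(\rho+p)\zeta_k$. The second becomes
$\bar v_k-p\zeta_k=m_k+\delta_k$. This proves (\ref{uv}) and the recursion for $Z$.

By (\ref{uv}), $\bar u_k-\bar v_k=\rho\zeta_k-m_k-\delta_k$. Hence
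\begin{equation}\label{equiv}
\delta_k=M_k(\bar u_k-\bar v_k)\iff\delta_k=R_k(\rho\zeta_k-m_k)
\iff(I+\rho R_k)\delta_k=(\rho Z_k-1)R_km_k .
\end{equation}
The last equation is the formula for $\delta_k$ in (\ref{Z}). It gives
\begin{equation}\label{drift}
Z_k+m_k^T\zeta_k\simeq A_kZ_k,\qquad
m_k^T\bar v_k+pZ_k\simeq(\theta_k\beta_k+A_kp)Z_k=p_kZ_k .
\end{equation}
Take $\E_k$ in (\ref{ind}) at $k+1$, and use (\ref{drift}) and
$\rho_k+p_k=A_k(\rho+p)$. This yields (\ref{ind}) at $k$. Since $Z_0=1$, every solution
is given by (\ref{uv}) and (\ref{Z}).

\emph{Existence.} Define all processes by (\ref{uv}) and (\ref{Z}). They are square
integrable by independence. From (\ref{drift}),
\begin{align*}
\hat x_{k+1}+(\rho_{k+1}+p_{k+1})Z_{k+1}&\simeq\hat x_k+(\rho_k+p_k)Z_k,\\
x_{k+1}+p_{k+1}Z_{k+1}&\simeq x_k+p_kZ_k+w_k^T(m_k+\delta_k).
\end{align*}
Therefore
\begin{equation}\label{mart}
\hat x_N\simeq-Z_N,\qquad x_N\simeq\sum_{k\in\T}w_k^T(m_k+\delta_k).
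\end{equation}
Together with (\ref{equiv}), this gives (\ref{defs}) and (\ref{foc}).
\hfill$\square$

\medskip
The derivation of (\ref{mart}) does not involve $M_k$, so it is valid for every
schedule.

\subsection{Proofs of Proposition \ref{pr:formula} and Theorem \ref{th:bounds}}

\textbf{Proof of Proposition \ref{pr:formula}.}
Let $L_k=\prod_{j<k}(1-m_j^Tw_j)$. This is the familiar density process of the
variance-optimal signed martingale measure \cite{Schweizer}. Since
$\E_k[(1-m_k^Tw_k)(m_k+w_k)]=0$, the process $L_kx_k$ is a martingale for every
control. Thus $\E x_N=-\Cov(L_N,x_N)$, and (\ref{mart}) gives
\begin{equation}\label{moments}
\E x_N=\sum_k\theta_k+\sum_k\E[L_km_k^T\delta_k],\qquad
\Var x_N=\sum_k\E|m_k+\delta_k|^2 .
\end{equation}
For the zero schedule, $\delta=0$ and $Z=L$. In that case
$\E x_N=\Var x_N=\sum_k\theta_k$ and $\E\hat x_N=\Var\hat x_N=\Var L_N=\pi_0-1$. This
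proves $J_0(v^{tc})-J_0(v^{pr})=\lambda^2G/4$.

For a general schedule let $C_k=\Cov(Z_k,L_k)$ and $D_k=\Var Z_k$. We have
$\E Z_k=\E L_k=1$ and $\delta_k=(Z_k-1+r_k)B_km_k$. So (\ref{moments}) gives
\begin{equation}\label{forward}
G\eta=2\mathcal C-\mathcal D,
\end{equation}
where
\[
\mathcal C=\sum_k\E[(L_k-1)m_k^T\delta_k]=\sum_k\theta_k\beta_kC_k,\qquad
\mathcal D=\sum_k\E|\delta_k|^2=\sum_k\theta_k\gamma_k(D_k+r_k^2).
\]
Next, $\zeta_k=(Z_k-1)(I-B_k)m_k+(I-r_kB_k)m_k$. Hence $C_0=D_0=0$ and
\begin{equation}\label{CD}
C_{k+1}=A_kC_k+\theta_k(1-r_k\beta_k),\qquad
D_{k+1}=Q_kD_k+\theta_k(1-2r_k\beta_k+r_k^2\gamma_k).
\end{equation}
The sequences $p_kC_k$ and $q_kD_k$ vanish at $k=0$ and $k=N$. Summing their increments
gives
\begin{equation}\label{parts}
\mathcal C=\sum_k\theta_kp_{k+1}(1-r_k\beta_k),\qquad
\sum_k\theta_k\gamma_kD_k=\sum_k\theta_kq_{k+1}(1-2r_k\beta_k+r_k^2\gamma_k).
\end{equation}
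Substitution in (\ref{forward}) proves (\ref{eta}). \hfill$\square$

\begin{lemma}\label{le:basic}
For every schedule,
\[
0\le q_k\le p_k,\qquad g_k\ge A_kg_{k+1}+\theta_k\beta_k,\qquad
\rho_k+2p_k\le\pi_k,\qquad \Gamma_k\le g_{k+1}.
\]
\end{lemma}

\emph{Proof.} Since $0\preceq B_k\preceq I$, we have
$\beta_k^2\le\gamma_k\le\beta_k$, and so $1\le Q_k\le A_k$. The first two claims follow
from (\ref{rec}). The third follows by induction from
\[
\rho_k+2p_k=(1+\theta_k)(\rho_{k+1}+2p_{k+1})
-\theta_k\beta_k(\rho_{k+1}+2p_{k+1}-1).
\]
The fourth follows from the first. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{th:bounds}.}
Fix $k$ and write $\rho,p,q,\pi$ for the values at $k+1$. By (\ref{cap}) and the
inequality $(\rho+1)^2\ge8(\rho-1)$,
\[
r_k\beta_k\le\frac{\rho-1}{\rho+1}\le\frac{\rho-1}2,\qquad
r_k^2\gamma_k\le\Big(\frac{\rho-1}{\rho+1}\Big)^2\le\frac{\rho-1}8\le\frac{\pi-1}8 .
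\]
Therefore
\[
\Gamma_k=2(1-r_k\beta_k)(p-q)+(1-r_k^2\gamma_k)q-r_k^2\gamma_k\ge-\frac{\pi-1}8 .
\]
Multiplying by $\theta_k$ and summing gives $\eta\ge-1/8$.

By Lemma \ref{le:basic}, $p+r_k\beta_k\le(\pi-\rho)/2+(\rho-1)/2=(\pi-1)/2$. With
(\ref{moments}) and (\ref{parts}), this gives
\[
0\le\mathcal C\le\mathcal C+\sum_k\theta_kr_k\beta_k
=\E x_N-\sum_k\theta_k\le\frac G2 .
\]
The normalized means of $v^{tc}$ and $v^{pr}$ are $\sum_k\theta_k$ and
$\sum_k\theta_k+G$. So the bounds on $\E X^v_N$ follow.

Finally, $\sum_k\theta_k\Var L_k=G$, and the Cauchy--Schwarz inequality gives
$\mathcal C^2\le G\mathcal D$. Hence $\eta\le2\mathcal C/G-(\mathcal C/G)^2\le3/4$.

Example \ref{ex:two} attains both bounds on $\eta$. Its first schedule has
$\mathcal C=G/2$, so it attains the upper bound on the mean. The zero schedule attains
the lower one. \hfill$\square$

\subsection{Proof of Theorem \ref{th:minimax}}

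Write (\ref{ode}) as $\dot\xi=F(\xi,b)$, with $\xi=(c,e,f)$ and $\xi^0=(1,1,0)$. Let
$\mathcal K$ be the closure of the set of points reachable from $\xi^0$. Along any
trajectory, $b\le2b-b^2\le2b$ and $-f\le\dot f\le-2\dot c$. Hence
\begin{equation}\label{K}
0\le c^2\le e\le c\le1,\qquad 0\le f\le2(1-c)\qquad\text{on }\mathcal K .
\end{equation}
So $\mathcal K$ is compact. By continuous dependence on the initial state, it is
invariant under every control with values in $[0,1/2]$. For $p,q\ge0$ put
\begin{gather*}
\ell_{p,q}(\xi)=2pc-qe+f,\qquad h(p,q)=\max_{\mathcal K}\ell_{p,q},\\
\mathcal H(b)=\ell_{p,q}(F(\xi,b))=2b\big[(1-p)c+qe\big]-b^2(1+q)e-f .
\end{gather*}
Then $h(0,0)=\eta_*$. The game and the system (\ref{ode}) are linked by the following
identity, which holds for scalar schedules and all $\xi\in\mathbb R^3$ by (\ref{rec}):
\begin{equation}\label{link}
\ell_{p_k,q_k}(\xi)=(1+\theta_k)\,\ell_{p_{k+1},q_{k+1}}(\xi)
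+\theta_k\,\ell_{p_{k+1},q_{k+1}}(F(\xi,\beta_k)).
\end{equation}

The next lemma is a form of the classical condition that the Hamiltonian vanishes when
the terminal time is free.

\begin{lemma}\label{le:H}
At every maximizer $\xi$ of $\ell_{p,q}$ on $\mathcal K$, we have
$\max_{0\le b\le1/2}\mathcal H(b)=0$.
\end{lemma}

\emph{Proof.} Invariance gives $\mathcal H\le0$. Suppose that the maximum is negative.
Then $\xi\ne\xi^0$, because $F(\xi^0,0)=0$. Choose a ball around $\xi$, not containing
$\xi^0$, in which $\ell_{p,q}$ decreases at a rate at least $a>0$ under every control.
Speeds are bounded. So there is $t_0>0$ such that every trajectory from $\xi^0$ that
ends close enough to $\xi$ spends its last $t_0$ units of time in the ball. Its
endpoint $\xi'$ satisfies $\ell_{p,q}(\xi')+at_0\le h(p,q)$. Letting $\xi'\to\xi$ gives
a contradiction. \hfill$\square$

\subsubsection*{Proof of i)}

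A maximizing schedule exists by compactness. Replace it by the scalar schedule with the
same $\beta_k$, which exists by (\ref{cap}) and (\ref{feas}). This leaves $\rho_k$,
$r_k$ and $C_k$ unchanged, and lowers $\gamma_k$ to $\beta_k^2$. By (\ref{CD}), no
$D_k$ increases. By (\ref{forward}), $\eta$ does not decrease.

\subsubsection*{Proof of iv)}

Run the system from a point $\xi$ with $b=1/2$ for the time $-4\ln\bar x$. The final
value of $f$ is $\bar x^4\ell_{p,q}(\xi)$, where $p=\bar x^{-2}-1$ and
$q=\bar x^{-1}-1$. For $\xi=\xi^0$ this value is $\varphi(\bar x)=\sw$. At $\xi^0$ we
have $\mathcal H(b)=2b(1-p+q)-b^2(1+q)$, and $p-q<0.64$. So $\mathcal H(b)>0$ for small
$b>0$, and $\xi^0$ does not maximize $\ell_{p,q}$. Hence
$\eta_*\ge\bar x^4h(p,q)>\sw$.

For the upper bound, let $c>0$, $f\ge0$ and
\[
\phi(c,f)=\inf_{0<b\le1/2}\Big(bc+\frac f{bc}\Big)=
\begin{cases}2\sqrt f,&f\le c^2/4,\\ c/2+2f/c,&f\ge c^2/4.\end{cases}
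\]
This function increases with $f$. Since $e\ge c^2$, every trajectory satisfies
$\dot f\le bc\,[2-\phi(c,f)]$. Suppose that $\psi\ge0$ is a $C^1$ solution of
$\psi'(c)=\phi(c,\psi(c))-2$ on $(0,1]$ with $\psi(1)=0$. Then
\[
\frac{d}{dt}\big[f-\psi(c)\big]\le bc\,\big[\phi(c,\psi(c))-\phi(c,f)\big],
\]
and the right side is nonpositive whenever $f\ge\psi(c)$. So $f\le\psi(c)$ at all
times.

Such a solution is explicit. Let $\Omega=0.56714\ldots$ solve $\Omega+\ln\Omega=0$, and
let $c_*=2(1-\Omega)=0.86571\ldots$. On $[c_*,1]$ take $\psi=a^2$, where $a\ge0$ solves
$1-c=-a-\ln(1-a)$. There $a\le c/2$, with equality at $c_*$. On $(0,c_*]$ take
\[
\psi(c)=2c+\tfrac12c^2\ln c-\kappa c^2,\qquad
\kappa=\frac2{c_*}+\frac12\ln c_*-\frac14=1.98813\ldots
\]
On this interval $\psi/c^2$ is decreasing and equals $1/4$ at $c_*$. Differentiation
verifies the equation on both pieces. The first piece is at most $1/4$. The second is
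concave, with maximum $0.4174\ldots$ near $c=0.4735$. Thus $\eta_*<0.418$.

\subsubsection*{Proof of ii)}

\emph{Step 1: the schedule.} We work backward in time. Given $(p_{k+1},q_{k+1})$,
choose a maximizer of $\ell_{p_{k+1},q_{k+1}}$ on $\mathcal K$. Let $\beta_k$ maximize
the corresponding $\mathcal H$ on $[0,1/2]$. By Lemma \ref{le:H} and (\ref{link}),
$h(p_k,q_k)\ge(1+\theta_k)h(p_{k+1},q_{k+1})$. Therefore
\begin{equation}\label{hk}
h(p_k,q_k)\ge\eta_*\pi_k,\qquad 0\le k\le N .
\end{equation}
Every chosen maximizer has $c>0$. Otherwise $e=0$, Lemma \ref{le:H} gives $f=0$, and
then $h=0$, against (\ref{hk}). Also $\gamma_k\le\beta_k/2$ and $Q_k\le A_k$, so
$q_k\le p_k/2$.

Fix $k$. Write $p,q,g$ for the values at $k+1$, and $(c,e,f)$ for the chosen maximizer.
Put $\beta=\beta_k$, $\epsilon=r_k\beta$, $y=1-p+q\le1$, and
\[
\omega=h(p,q)-g,\qquad
\Delta=g-\Gamma_k=\epsilon g+\epsilon\big[\epsilon(1+q)-q\big].
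\]
It suffices to show
\begin{equation}\label{goal}
\omega+\Delta\le\eta_* .
\end{equation}
Indeed, (\ref{hk}) then gives $\Gamma_k\ge\eta_*(\pi_{k+1}-1)$, and (\ref{eta}) gives
$\eta\ge\eta_*$.

Since $g=\ell_{p,q}(\xi^0)$ and $1-e\le2(1-c)$,
\begin{equation}\label{om}
0\le\omega=f-2p(1-c)+q(1-e)\le f-2(1-y)(1-c).
\end{equation}
In particular $\omega\le f\le\eta_*$, which proves (\ref{goal}) if $\epsilon=0$. From
now on assume $\beta>0$ and $\rho_{k+1}>1$. We show that $\omega+\Delta\le3/8$, which
is enough by iv).

\emph{Step 2: $\rho_{k+1}\le g$.} As $\rho_{k+1}>1$, there is a largest index $j>k$
with $\beta_j<1/2$, and $\rho_{j+1}=1$. Let $(c',e',f')$ be the maximizer used to
choose $\beta_j$. The corresponding $\mathcal H$ is concave, so
$\mathcal H'(1/2)\le0$. This reads
\[
2(1-p_{j+1})c'\le(1-q_{j+1})e' .
\]
If $q_{j+1}\le1$, then $e'\le c'$ gives $g_{j+1}\ge1$. If $q_{j+1}>1$, then
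$g_{j+1}\ge q_{j+1}>1$. Thus $\rho_{j+1}\le g_{j+1}$. The inequality persists at
smaller indices, because $\rho_i\le A_i\rho_{i+1}$ and $g_i\ge A_ig_{i+1}$.

\emph{Step 3: estimates in terms of $y$.} We have $(1-p)c+qe\le yc$. Since $\beta>0$ is
a maximizer, $\mathcal H'(\beta)\ge0$, and so $\beta(1+q)e\le yc$. Moreover
$\mathcal H(\beta)=0$. Using $e\ge c^2$, we obtain
\begin{equation}\label{est1}
y>0,\qquad \beta(1+q)\le y/c,\qquad f\le2\beta yc-\beta^2c^2\le y^2 .
\end{equation}
By (\ref{om}) and (\ref{K}),
\begin{equation}\label{est2}
\omega\le yf\le y^3,\qquad 2(1-y)(1-c)\le y^2 .
\end{equation}
From $q\le p/2$ we get $q\le1-y$. With Step 2, this gives
\begin{equation}\label{est3}
0<g-1=1+q-2y\le2-3y,\qquad \epsilon\le\epsilon g\le\beta(g-1).
\end{equation}
In particular $y<2/3$. Note that $\Delta\le\epsilon g+\epsilon^2$ always, and that
$\Delta\le\epsilon g$ if $\epsilon\le q/(1+q)$.

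\emph{Step 4: the case $y\ge1/2$.} Here $g\le1+q$, so $\epsilon\le1-1/g\le q/(1+q)$.
Thus
\[
\omega+\Delta\le y^3+\tfrac12(2-3y)\le\tfrac38,
\]
because the middle expression decreases on $[1/2,2/3]$.

\emph{Step 5: the case $y<1/2$.} Now $\omega\le1/8$, and it remains to show
$\Delta\le1/4$. By (\ref{est2}), $c\ge1-y^2$. So (\ref{est1}) and (\ref{est3}) give
\[
\epsilon g\le\frac y{1-y^2}\Big(1-\frac{2y}{1+q}\Big).
\]
If $q\le1/3$, the right side is at most $y(1-\frac32y)/(1-y^2)$. This is at most $1/5$,
since $13y^2-10y+2>0$. Hence $\Delta\le1/5+1/25<1/4$.

If $q>1/3$, we use $1+q\le2-y$ to get
\[
\epsilon g\le\frac{y(2-3y)}{(1-y^2)(2-y)}\le\frac14 .
\]
The last inequality is equivalent to $(2-5y)(1-2y)+y^3\ge0$. The product here is
negative only on $(2/5,1/2)$, where it is at least $-1/40$ and $y^3>8/125$. Now
$\epsilon\le1/4\le q/(1+q)$, so $\Delta\le\epsilon g\le1/4$. This proves ii).

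\subsubsection*{Proof of iii)}

Let $\theta_k=\theta$ and $\sigma=\theta/(1+\theta)$. The constraint (\ref{feas})
permits $\beta_k>1/2$, while (\ref{ode}) does not. The next lemma shows that this extra
freedom does not help to increase $g_0$.

For a scalar schedule of any horizon $n\ge1$, define the Euler scheme
\[
\xi_{k+1}=\xi_k+\sigma F(\xi_k,\beta_k),\qquad \xi_0=\xi^0,\qquad \xi_k=(c_k,e_k,f_k).
\]
Then $0<e_k\le c_k$. By (\ref{link}), $\ell_{p_k,q_k}(\xi_k)/\pi_k$ does not depend on
$k$. That is,
\begin{equation}\label{euler}
g_0/\pi_0=(2p_kc_k-q_ke_k+f_k)/\pi_k=f_n .
\end{equation}

\begin{lemma}\label{le:exchange}
Let $\theta_k=\theta$ for all $k$. A scalar schedule of horizon $n$ that maximizes
$g_0$ satisfies $\beta_0\le\dots\le\beta_{n-1}\le1/2$.
\end{lemma}

\emph{Proof.} The last inequality is (\ref{feas}) with $\rho_n=1$. Suppose that
$a=\beta_j>b=\beta_{j+1}$. Write $(\rho,p,q)$ for the values at $j+2$. Put
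$A(x)=1+\theta(1-x)$, $Q(x)=1+\theta(1-x)^2$ and $\chi=1/(1+\rho)$. We have
\[
\partial_a\rho_j=-\theta(1+\rho_{j+1}),\qquad
\partial_b\rho_j=-\theta A(a)(1+\rho),\qquad
1+\rho_{j+1}=A(b)(1+\rho)-\theta .
\]
Move $(a,b)$ along the curve on which $\rho_j$ is constant, with initial velocity
\[
\dot a=-A(a)<0,\qquad \dot b=A(b)-\theta\chi>0 .
\]

A small move is feasible. By (\ref{cap}), feasibility means that all $\beta_k\ge0$ and
that $\rho_k$ is nonincreasing in $k$. Among the $\rho_k$, only $\rho_{j+1}$ changes,
and it decreases. Initially $\rho_{j+1}>\rho$, since otherwise
$b=\rho/(1+\rho)=\rho_{j+1}/(1+\rho_{j+1})\ge a$.

From $p_j+\rho_j=A(a)A(b)(p+\rho)$ we obtain
\[
\dot p_j=\theta^2\chi A(a)(p+\rho)>0 .
\]
Next, $q_j=Q(a)[Q(b)q+\theta b^2]+\theta a^2$. Using $(1-x)A(x)=Q(x)-x$, we find
\[
\frac{\dot q_j}{2\theta}=q\big[bQ(a)-aQ(b)+\theta\chi(1-b)Q(a)\big]
+A(a)\big[\theta(1-a)b^2-a\big]+bQ(a)\big[A(b)-\theta\chi\big].
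\]
Since $bQ(a)\le aQ(b)$, $Q(a)\le A(a)$ and $1-\chi=\chi\rho$,
\[
\frac{\dot q_j}{2\theta}\le A(a)\big[\theta\chi q+b-a+\theta b(1-\chi)\big]
<\theta\chi A(a)(q+\rho).
\]
As $q\le p$, it follows that $\dot q_j<2\dot p_j$. The point $\xi_j$ does not move, and
$0<e_j\le c_j$. By (\ref{euler}) with $k=j$, the value $g_0$ strictly increases, which
is a contradiction. \hfill$\square$

\medskip
For $x_1,\dots,x_n\in[0,\sigma]$, telescoping gives
\begin{equation}\label{prod}
0\le\exp\Big(-\sum_ix_i\Big)-\prod_i(1-x_i)
\le\sum_i\frac{x_i^2}2\prod_{l<i}(1-x_l)\le\frac\sigma2 .
\end{equation}
Take a maximizing schedule as in Lemma \ref{le:exchange}; one exists by compactness.
Solve (\ref{ode}) with $b(t)=\beta_k$ on $[k\sigma,(k+1)\sigma)$. For $t$ in this
interval, (\ref{prod}) gives $c_k\le c(t)+\sigma/2$ and $e_k\ge e(t)-\sigma/2$. Hence
\[
0\le2\beta_kc_k-\beta_k^2e_k\le2b(t)c(t)-b(t)^2e(t)+\sigma .
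\]
Also $(1-\sigma)^{n-1-k}\le\exp(\sigma)\exp(t-n\sigma)$. Integrating over each interval
and summing, we get
\[
f_n=\sum_{k<n}\sigma(1-\sigma)^{n-1-k}(2\beta_kc_k-\beta_k^2e_k)
\le\exp(\sigma)\big(f(n\sigma)+\sigma\big)\le\exp(\theta)(\eta_*+\theta).
\]
So $g_0\le\exp(\theta)(\eta_*+\theta)\pi_0$ for every scalar schedule of every horizon.

A tail of a scalar schedule is again a scalar schedule. Hence
$\Gamma_k\le g_{k+1}\le\exp(\theta)(\eta_*+\theta)\pi_{k+1}$. Since
$\sum_k\theta_k\pi_{k+1}=\pi_0-1$, the bound in iii) follows for scalar schedules, and
by i) for all schedules. Finally, $G\ge\binom N2\theta^2$. So
$(\pi_0-1)/G=1+N\theta/G\to1$ as $N\theta\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:switch}}

Put
\[
U_k=\prod_{i\ge k}\Big(1-\frac{\sigma_i}2\Big),\quad
V_k=\prod_{i\ge k}\Big(1-\frac{3\sigma_i}4\Big),\quad
W_k=\prod_{i\ge k}(1-\sigma_i)=\frac1{\pi_k},\quad S_k=2U_k-V_k-W_k .
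\]
Bernoulli's inequality gives $V_k\le U_k^{3/2}$ and $W_k\le U_k^2$. Rule (\ref{rule})
reads $U_{k+1}<W_{k+1}+\frac34V_{k+1}$. It holds for $k=N-1$, and the ratios $W_k/U_k$,
$V_k/U_k$ increase with $k$. So the locked dates form an interval $\{j,\dots,N-1\}$.

For any one-switch schedule with switch at $j$, the dates $k\ge j$ have $\rho_k=1$,
$\beta_k=1/2$, $p_k=\pi_kU_k-1$ and $q_k=\pi_kV_k-1$. At a free date, $p$ and $q$ are
multiplied by $1+\theta_k$. At every date $r_k\beta_k=0$. Hence
\begin{equation}\label{Gsw}
\Gamma_k=\pi_{k+1}S_{\max(k+1,j)} .
\end{equation}
To prove $\eta\ge\sw$, it is enough to show that
$S_{\max(k+1,j)}\ge\sw(1-W_{k+1})$ for all $k$.

Let $k\ge j$ and $x=U_{k+1}^{1/2}$. The rule gives $x^2<x^4+\frac34x^3$, so
$x>\bar x>0.69$. On $[0.69,1]$ we have
$2\varphi(x)-(1-x^4)=(1-x)(x^3+3x^2-x-1)\ge0$. Since $\sw<1/2$,
\[
S_{k+1}-\sw(1-W_{k+1})\ge\varphi(x)-\sw(1-x^4)\ge0 .
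\]

Let $k<j$. We show that $S_j\ge\sw$. Date $j-1$ is free, so $W_j\le U_j-\frac34V_j$. If
$U_j\ge\bar x^2$, then
\[
S_j\ge U_j-\tfrac14V_j\ge U_j-\tfrac14U_j^{3/2}\ge\bar x^2-\tfrac14\bar x^3=\sw .
\]
Suppose instead that $U_j<\bar x^2$. Date $j$ is locked, so $U_{j+1}>\bar x^2$, and
\[
S_j=S_{j+1}+\sigma_j\big(W_{j+1}+\tfrac34V_{j+1}-U_{j+1}\big)
\]
is an increasing function of $\sigma_j$. Decrease $\sigma_j$ until $U_j=\bar x^2$. This
lowers $S_j$, and the new value is at least $\varphi(\bar x)=\sw$ by Bernoulli's
inequality.

For sharpness, let all $\theta_k$ equal $\theta$, and put $\sigma=\theta/(1+\theta)$.
By (\ref{prod}), $S_k\le\varphi(\exp(-(N-k)\sigma/4))+\sigma\le\sw+\sigma$. By
(\ref{Gsw}), every one-switch schedule has $\eta\le(\sw+\sigma)(\pi_0-1)/G$. Now let
$\theta\to0$ and $N\theta\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:const}}

Put $\sigma=\theta/(1+\theta)$. We have $M_k=\nu_kM$, where $M\succ0$ is fixed and
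$\nu_k=\mu s^{-2(N-1-k)}$. Let $t_k=\rho_{k+1}\nu_k/(1+\nu_k)$. The eigenvalues of
$\rho_{k+1}R_k$ lie between two fixed positive multiples of $t_k$. So there is $K\ge1$,
depending only on $M$, such that
\begin{equation}\label{comp}
K^{-1}\min(t_k,1)\le\beta_k\le Kt_k .
\end{equation}

\emph{i).} By (\ref{cap}), $\rho_k/\rho_{k+1}\ge\max(1,\,1+\theta-2\theta\beta_k)$.
Since $s\ge1$,
\[
t_{k-1}\ge s^{-2}\max(1,\,1+\theta-2\theta Kt_k)\,t_k .
\]
Choose $\tau\in(0,1)$ so small that $a:=s^{-2}(1+\theta-2\theta K\tau)>1$. Treating the
cases $t_k\le\tau$ and $t_k>\tau$ separately, we get $t_{k-1}\ge\min(at_k,\tau/s^2)$.
Hence
\[
t_j\ge\min(a^{k-j}t_k,\ \tau/s^2),\qquad j\le k .
\]
Let $i\le k$ and $n=k-i$. If $t_k\le a^{-n/2}$, then $\beta_k\le Ka^{-n/2}$. Otherwise
$\beta_j\ge\tau/(Ks^2)$ for at least $n/2$ indices $j\in\{i,\dots,k-1\}$. In both cases
\[
\beta_k\prod_{j=i}^{k-1}(1-\sigma\beta_j)\le K\alpha^n,\qquad
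\alpha:=\max\Big\{a^{-1/2},\ \Big(1-\frac{\sigma\tau}{Ks^2}\Big)^{1/2},\
1-\sigma\Big\}<1 .
\]
Solving (\ref{rec}) gives
\[
\frac{p_i}{\pi_0}=\sum_{k=i}^{N-1}\sigma(1-\sigma)^{N-1-(k-i)}
\beta_k\prod_{j=i}^{k-1}(1-\sigma\beta_j)\le KN\alpha^{N-1}.
\]
Since $\Gamma_k\le2p_{k+1}$, we obtain $\eta\le2\theta KN^2\alpha^{N-1}\pi_0/G$. The
ratio $\pi_0/G$ is bounded in $N$, and no constant depends on $\mu$. This proves i).

\emph{ii).} By (\ref{comp}) and $\rho_{k+1}\le\pi_{k+1}$, we have
$\beta_k\le K\mu[(1+\theta)/s^2]^{N-1-k}$. So $\sum_k\beta_k$ is bounded and
$\beta_0\to0$ as $N\to\infty$. The number $\beta_{N-1}>0$ does not depend on $N$. Lemma
\ref{le:basic} gives
\[
\frac{g_1}{\pi_1}\ge\sigma\beta_{N-1}\prod_{j=1}^{N-2}(1-\sigma\beta_j),
\]
which is bounded away from $0$. From (\ref{eta}), $r_k\le1$ and $\gamma_k\le\beta_k$,
we get $\Gamma_k\ge(1-\beta_k)g_{k+1}-1$. Therefore
$G\eta\ge\theta(1-\beta_0)g_1-N\theta$. Since $\pi_1/G\to1/(1+\theta)$ and $N/G\to0$,
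the claim follows. \hfill$\square$

\section{Conclusion}

For mean-variance portfolio selection with independent nondegenerate returns and
deterministic punishments, the Nash-type fictitious game recovers at most three
quarters of the value of commitment. A well-designed punishment recovers a fraction
$\eta_*$ of about two fifths or more in every such market, and no larger fraction can
be guaranteed. Almost the same guarantee is obtained by leaving the two players free
until a date computed from the Sharpe ratios and locking them together afterwards. The
proofs use the scalar wealth and the independence of the returns. Whether similar bounds
hold for state-dependent punishments, or for wider classes of linear-quadratic problems,
is left open.

\end{document}
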